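# Strong Convergence Theorems for the Countable Split Common Fixed Point Problem with One-Sided Access to the Linear Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an explicit algorithm for the consistent split common fixed point problem for countable families of nonexpansive operators in separable Hilbert spaces. It never applies the linear operator $A$, and uses only increasingly accurate approximations of its rows $A^*e_i$. For bounded $A$ it converges strongly to the viscosity solution, without knowledge of $\|A\|$. For closed densely defined $A$, a variant converges strongly to a solution selected in the graph norm. We also determine what must be known about $A$. For a weakly continuous family of bounded operators over a complete separable metric space, accessed through approximations of the parameter, a convergent algorithm exists if and only if the adjoint depends piecewise strongly continuously on the parameter.

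## 1. Introduction

Consider real Hilbert spaces $H_1,H_2$ and a bounded linear operator $A:H_1\to H_2$. Given closed convex sets $C$ and $Q$, the split feasibility problem of Censor and Elfving [1] asks for $x\in C$ with $Ax\in Q$. Byrne's CQ algorithm [2],
$$x_{n+1}=P_C\big(x_n-\gamma A^*(I-P_Q)Ax_n\big),\tag{1.1}$$
solves it without inverting $A$. Censor and Segal [3] replaced the two sets by fixed point sets. Zhang and He [4] allowed countably many operators $U_i$ on $H_1$ and $T_j$ on $H_2$, so that the solution set is
$$\Omega=\Big\{x:\ x\in\bigcap_{i=1}^\infty\operatorname{Fix}(U_i),\quad Ax\in\bigcap_{j=1}^\infty\operatorname{Fix}(T_j)\Big\}.\tag{1.2}$$
Suppose that these operators are nonexpansive, $\Omega\neq\emptyset$, $f$ is a contraction, $1=\alpha_0>\alpha_1>\cdots\to0$ and $\sum\alpha_n=\infty$. Their main theorem states that
$$x_{n+1}=\alpha_nf(x_n)+\sum_{i=1}^n(\alpha_{i-1}-\alpha_i)U_i\big(x_n+\gamma A^*(T_i-I)Ax_n\big)\tag{1.3}$$
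converges strongly to the point $w=P_\Omega f(w)$. The proof uses $0<\gamma<1/\|A\|^2$. The larger bound $2/\|A\|^2$ printed in the statement is not valid: for $A=U_i=I$, $T_i=-I$, $f=0$ and $\gamma=3/2$, we get $x_{n+1}=-2(1-\alpha_n)x_n$.

Other work has admitted demicontractive operators [5], removed the need to know $\|A\|$ [6, 7], and developed strongly convergent schemes for countable families [8, 9, 10]. The algorithms for split problems in these papers require $A$ to be bounded and apply both $A$ and $A^*$. These requirements are the subject of the present paper.

For a linear equation $Ax=b$, the two operators are known to play different roles. The dual least-squares method, built on the vectors $A^*e_i$, converges for consistent data [11, Section 3.3]. Least-squares projection, built on values of $A$, may diverge [12]. More recent studies concern unmatched adjoints [13], adjoint-free least squares in finite dimensions [14], and adjoint-free operator learning [15]. We are not aware of a corresponding theory for (1.2).

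Let $\{e_i\}$ be an orthonormal basis of $H_2$, and let $a_{i,n}$ approximate the row $a_i=A^*e_i$. Take weights $\omega_i>0$ with $\sum\omega_i\le1$. Starting from any $(x_1,y_1)\in H_1\times H_2$, we compute
$$\begin{aligned}
\lambda_{i,n}&=\frac{\langle a_{i,n},x_n\rangle-\langle e_i,y_n\rangle}{1+\|a_{i,n}\|^2},\qquad i\le n,\\
u_n&=x_n-\frac14\sum_{i=1}^n\omega_i\,(x_n-U_ix_n+\lambda_{i,n}a_{i,n}),\\
v_n&=y_n-\frac14\sum_{i=1}^n\omega_i\,(y_n-T_iy_n-\lambda_{i,n}e_i),\\
x_{n+1}&=\alpha_nf(u_n)+(1-\alpha_n)u_n-\alpha_nB_n^*(B_nu_n-v_n),\\
y_{n+1}&=\alpha_nB_nu_n+(1-\alpha_n)v_n.
\end{aligned}\tag{1.4}$$
Here $B_n$ is either $0$ or the finite-rank operator $\sum_{i\le n}\langle\cdot,a_{i,n}\rangle e_i$. If the rows are exact, each iteration needs one new value of $A^*$ and no value of $A$.

We assume that the spaces are separable, which [4] does not, and we prove the following.

- For consistent problems and sufficiently accurate rows, (1.4) converges strongly (Theorem 3.1). If $A$ is bounded, the limit is that of (1.3). If $A$ is only closed and densely defined, the limit is selected in the graph norm. This change cannot be avoided (Proposition 3.7).
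- For weakly continuous families of bounded operators over a complete separable metric space, we characterize when information about $A$ suffices for any convergent algorithm, even a randomized one (Theorem 3.3). Whenever it suffices, (1.4) can be used.
- Values of $A$ alone suffice for bounded normal operators (Remark 3.5). If $\dim H_1=\infty$, no deterministic algorithm can handle all bounded operators from exact values of $A$, even with an unmatched adjoint of any fixed positive error (Proposition 3.6).

Several ingredients are borrowed. Lifting a split problem to the graph of $A$ appears in [16], and the row steps are of Kaczmarz type. The last two lines of (1.4) are a hybrid steepest descent step, analyzed along the lines of [8, 17]. Their purpose here is to confine the truncation of $A$ to the term multiplied by $\alpha_n$, where it needs no rate of convergence. The link between piecewise continuity and computation with finitely many revisions comes from computable analysis; see [18]. Diagonal arguments against all algorithms are familiar from [19].

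## 2. Preliminaries

From now on $H_1$ and $H_2$ are nonzero separable real Hilbert spaces. The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence. For a nonempty closed convex set $K$, we have $z=P_Ku$ if and only if $z\in K$ and $\langle u-z,z'-z\rangle\le0$ for all $z'\in K$.

An operator $U$ with a fixed point is *quasi-nonexpansive* if $\|Ux-p\|\le\|x-p\|$ for all $x$ and all $p\in\operatorname{Fix}(U)$. Equivalently,
$$\langle x-Ux,x-p\rangle\ge\tfrac12\|x-Ux\|^2.\tag{2.1}$$
Its fixed point set is then closed and convex. We call $U$ *demiclosed* if $x_n\rightharpoonup x$ and $x_n-Ux_n\to0$ imply $Ux=x$. A nonexpansive operator with a fixed point has both properties [20].

When $A$ is closed and densely defined, (1.2) includes the requirement $x\in D(A)$. We then choose the orthonormal basis $\{e_i\}$ so that its linear span is a core for $A^*$. Such a basis is obtained by orthonormalizing a sequence that is dense in $D(A^*)$ for the graph norm. For bounded $A$, every orthonormal basis qualifies. If $\dim H_2<\infty$, we put $e_i=0$ and $a_i=a_{i,n}=0$ for $i>\dim H_2$.

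**Lemma 2.1.** *If $\langle x,a_i\rangle=\langle y,e_i\rangle$ for all $i$, then $x\in D(A)$ and $Ax=y$.*

*Proof.* By the core property, $\langle x,A^*v\rangle=\langle y,v\rangle$ for all $v\in D(A^*)$. Now use $A^{**}=A$. □

**Lemma 2.2** (see [21]). *Let $\sigma_n\ge0$ satisfy $\sigma_{n+1}\le(1-t_n)\sigma_n+t_nc_n$ for large $n$, where $t_n\in(0,1)$, $\sum t_n=\infty$ and $\limsup c_n\le0$. Then $\sigma_n\to0$.*

By an *algorithm* we mean a rule that outputs $x_1,x_2,\ldots$, each after finitely many queries. A query is an evaluation of one $U_i$ or $T_j$ at a chosen point, or a question about $A$ of a specified kind. Queries and outputs may depend arbitrarily on earlier answers and on the known data, including $f$. A *randomized* algorithm may also depend measurably on a random seed. For a given seed, two problems that give the same answers before $x_N$ is output produce the same $x_N$.

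To describe partial knowledge of $A$, let $(\Theta,d)$ be a metric space. A family $\{A_\theta\}_{\theta\in\Theta}$ of bounded operators is *weakly continuous* if $\theta\mapsto\langle A_\theta x,y\rangle$ is continuous for all $x,y$. A *name* of $\theta$ is a sequence $\{\vartheta_j\}\subset\Theta$ with $d(\vartheta_j,\theta)<2^{-j}$. An *algorithm for the family* knows the family, and learns about $A=A_\theta$ only by querying entries of a name of $\theta$.

Call a closed set $Z\subset\Theta$ *regular* if the restriction of $\theta\mapsto A_\theta^*y$ to $Z$ is norm continuous for every $y\in H_2$. The adjoint is *piecewise strongly continuous* if $\Theta$ is a countable union of regular sets.

## 3. Main Results

We begin with the convergence of (1.4).

**Theorem 3.1.** *Let $A$ be closed and densely defined. Let all $U_i,T_j$ be quasi-nonexpansive and demiclosed, with $\Omega\ne\emptyset$, and let $f:H_1\to H_1$ be a contraction with coefficient $\rho\in[0,1)$. Suppose that $\{\alpha_n\}\subset(0,1)$ and*

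(i) $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$;

(ii) $\eta_n^2:=\sum_{i\le n}\|a_{i,n}-a_i\|^2=o(\alpha_n)$.

*Then the sequences (1.4) satisfy $x_n\to w$ and $y_n\to Aw$ in each of the following cases.*

(a) *$A$ is bounded, $B_n=\sum_{i\le n}\langle\cdot,a_{i,n}\rangle e_i$, and $w=P_\Omega f(w)$.*

(b) *$B_n=0$, and $w$ is the unique point of $\Omega$ such that*
$$\langle w-f(w),x-w\rangle+\langle Aw,Ax-Aw\rangle\ge0\qquad(x\in\Omega).\tag{3.1}$$

*Proof.* We work in $H_1\times H_2$ with the nonempty closed convex set $K=\{(x,Ax):x\in\Omega\}$. Put $z_n=(x_n,y_n)$, $\bar z_n=(u_n,v_n)$ and
$$G_n(x,y)=\big(x-f(x)+B_n^*(B_nx-y),\ y-B_nx\big).$$
Then $z_{n+1}=\bar z_n-\alpha_nG_n\bar z_n$.

*Step 1. We identify the limit and estimate $G_n$.*

In case (a), $w$ is the fixed point of the contraction $P_\Omega f$. In case (b), (3.1) says that $(w,Aw)$ is the fixed point of the contraction $(x,y)\mapsto P_K(f(x),0)$. So $w$ exists and is unique in both cases. Put $z^*=(w,Aw)$ and $g_n=G_nz^*$.

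In case (a), let $P_n$ be the projection onto $\operatorname{span}\{e_1,\dots,e_n\}$. Then $\|B_n-P_nA\|\le\eta_n$. Hence $b:=\sup\|B_n\|<\infty$, $B_nw\to Aw$, and $g_n\to g:=(w-f(w),0)$. In case (b), $b=0$ and $g_n=g:=(w-f(w),Aw)$. In either case,
$$\langle g,z-z^*\rangle\ge0\qquad(z\in K).\tag{3.2}$$

Each $G_n$ is Lipschitz with constant $L=3+b^2$. If $z-z'=(\xi,\zeta)$, then $\|\zeta\|^2\le2\|\zeta-B_n\xi\|^2+2b^2\|\xi\|^2$. With $\mu=(1-\rho)/(2+2b^2)$, this gives
$$\langle G_nz-G_nz',z-z'\rangle\ge(1-\rho)\|\xi\|^2+\|\zeta-B_n\xi\|^2\ge\mu\|z-z'\|^2.\tag{3.3}$$

*Step 2. We estimate the passage from $z_n$ to $\bar z_n$.*

Set
$$r_{i,n}=z_n-(U_ix_n,T_iy_n),\qquad s_{i,n}=\lambda_{i,n}(a_{i,n},-e_i),\qquad D_n=\sum_{i\le n}\omega_i\big(\|r_{i,n}\|^2+\|s_{i,n}\|^2\big).$$
Since $\bar z_n=z_n-\frac14\sum_{i\le n}\omega_i(r_{i,n}+s_{i,n})$, convexity gives
$$\|\bar z_n-z_n\|^2\le D_n/8.\tag{3.4}$$
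By (2.1), $\langle r_{i,n},z_n-z^*\rangle\ge\frac12\|r_{i,n}\|^2$. Since $\langle e_i,Aw\rangle=\langle a_i,w\rangle$ and $|\lambda_{i,n}|\le\|s_{i,n}\|$, we also have
$$\langle s_{i,n},z_n-z^*\rangle=\|s_{i,n}\|^2-\lambda_{i,n}\langle a_{i,n}-a_i,w\rangle\ge\tfrac12\|s_{i,n}\|^2-\tfrac12\eta_n^2\|w\|^2.$$
Write $\sigma_n=\|z_n-z^*\|^2$. Expanding the square, we obtain
$$\|\bar z_n-z^*\|^2\le\sigma_n-\tfrac18D_n+\tfrac14\eta_n^2\|w\|^2.\tag{3.5}$$

*Step 3. We show that $\{z_n\}$ and $\{\bar z_n\}$ are bounded.*

Let $n$ be so large that $2L^2\alpha_n\le\mu$. Then $\mu\alpha_n\le1/2$. From (3.3) and $\|G_n\bar z_n\|^2\le2L^2\|\bar z_n-z^*\|^2+2\|g_n\|^2$, we get
$$\sigma_{n+1}\le(1-\mu\alpha_n)\|\bar z_n-z^*\|^2+2\alpha_n\langle g_n,z^*-\bar z_n\rangle+2\alpha_n^2\|g_n\|^2.\tag{3.6}$$
Now $2\langle g_n,z^*-\bar z_n\rangle\le\frac\mu2\|\bar z_n-z^*\|^2+\frac2\mu\|g_n\|^2$. Together with (3.5) and (ii), this yields $\sigma_{n+1}\le(1-\mu\alpha_n/2)\sigma_n+M\alpha_n$ for some constant $M$. Thus $\{\sigma_n\}$ is bounded, and so is $\{\bar z_n\}$ by (3.5).

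*Step 4. We show that $z_n\to z^*$.*

By (3.5) and (3.6), for large $n$,
$$\sigma_{n+1}\le(1-\mu\alpha_n)\sigma_n+\alpha_n\Big(\beta_n-\frac{D_n}{16\alpha_n}\Big),\qquad \beta_n=2\langle g,z^*-\bar z_n\rangle+o(1).$$
The sequence $\{\beta_n\}$ is bounded. Suppose that $\beta_n-D_n/(16\alpha_n)\ge\varepsilon>0$ along a subsequence. Along it, $D_n\to0$, and we may assume $z_n\rightharpoonup z=(x,y)$. By (3.4), $\bar z_n\rightharpoonup z$ as well.

Fix $i$. Since $r_{i,n}\to0$, demiclosedness gives $U_ix=x$ and $T_iy=y$. Since $\lambda_{i,n}\to0$ and $a_{i,n}\to a_i$, we have $\langle a_i,x\rangle=\langle e_i,y\rangle$. Lemma 2.1 shows that $z\in K$. By (3.2), $\beta_n\to2\langle g,z^*-z\rangle\le0$ along the subsequence, a contradiction. Lemma 2.2 now gives $\sigma_n\to0$. □

*Remark 3.2.* Case (a) reaches the limit in [4, Theorem 3.1] with no parameter depending on $\|A\|$ and no monotonicity of $\{\alpha_n\}$. A demiclosed $\kappa$-demicontractive operator $U$, with $\kappa\in[0,1)$, is covered after replacing it by $\kappa I+(1-\kappa)U$.

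In case (b) with $f\equiv u$, the limit minimizes $\|x-u\|^2+\|Ax\|^2$ over $\Omega$. The iterates need not belong to $D(A)$. For example, $A$ may be the weak gradient on $L^2$ of an open subset of $\mathbb R^d$. The $e_i$ can then be taken to be smooth compactly supported vector fields, with $a_i=-\operatorname{div}e_i$.

The next theorem shows that being able to approximate the rows, after finitely many wrong guesses, is also necessary.

**Theorem 3.3.** *Let $\{A_\theta\}$ be a weakly continuous family of bounded operators over a complete separable metric space $\Theta$. The following are equivalent.*

(a) *The adjoint is piecewise strongly continuous.*

(b) *Some deterministic algorithm for the family converges strongly to $w=P_\Omega f(w)$ for every $\theta$, every name of $\theta$, every contraction $f$, and all nonexpansive $U_i,T_j$ with $\Omega\neq\emptyset$.*

(c) *Some randomized algorithm for the family almost surely converges weakly to a point of $\Omega$ for every $\theta$, every name of $\theta$, and all projections $U_i,T_j$ onto closed half-spaces with $\Omega\ne\emptyset$.*

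*The implication (a) $\Rightarrow$ (b) holds for every metric space $\Theta$.*

*Proof.* Clearly (b) implies (c). Step 1 proves that (a) implies (b). Steps 2–5 prove that (c) implies (a).

*Step 1. We construct the rows from a name.*

Write $\Theta=\bigcup_mZ_m$ with each $Z_m$ regular, and let $\alpha_n=1/(n+1)$. We keep a counter $m$, initially $1$. At iteration $n$, for $j=n,n+1,\ldots$, read $\vartheta_j$ and consider
$$Y=\{\vartheta\in Z_m:d(\vartheta,\vartheta_j)<2^{-j}\}.$$
If $Y$ is empty, increase $m$ by one and start again from $j=n$. If $Y$ is nonempty and each set $\{A_\vartheta^*e_i:\vartheta\in Y\}$, $i\le n$, has diameter at most $\alpha_n/n$, choose $a_{i,n}$ in these sets and stop. Otherwise pass to the next $j$.

Let $m_*$ be the least index with $\theta\in Z_{m_*}$. For $m<m_*$, the set $Y$ is empty for all large $j$, because $Z_m$ is closed. For $m=m_*$, it contains $\theta$, and the diameters tend to zero as $j\to\infty$. Thus the procedure stops for each $n$, and for large $n$ it stops with $m=m_*$. Then $\eta_n^2\le\alpha_n^2$, and Theorem 3.1(a) applies.

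*Step 2. If (a) fails, there is a nonempty closed set $P\subset\Theta$ with the following property.*

> For every open $W$ meeting $P$, there are $\theta\in W\cap P$, a sequence $\theta_m\to\theta$ in $W\cap P$, a vector $y\in H_2$ and $c>0$ such that
> $$\|A_\theta^*y\|=1,\qquad\|A_{\theta_m}^*y-A_\theta^*y\|\ge c\quad\text{for all }m.\tag{3.7}$$

Let $O$ be the union of all open sets that can be covered by countably many regular sets. By the Lindelöf property, $O$ can be so covered. Hence $P=\Theta\setminus O$ is nonempty.

Let $W$ be open and meet $P$. Then some map $\theta\mapsto A_\theta^*y$, restricted to $P$, is discontinuous at a point of $W\cap P$. Otherwise a small closed ball centered in $W\cap P$ would meet $P$ in a regular set, and its center would belong to $O$.

In particular, the open set $W'=\{\theta\in W:A_\theta\neq0\}$ meets $P$. Applying the same argument to $W'$, we find a point of discontinuity $\theta$ with $A_\theta\ne0$. The vectors $y$ for which continuity holds at $\theta$ form a proper linear subspace of $H_2$, and so does $\ker A_\theta^*$. Choose $y$ outside both and normalize it. This gives (3.7).

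*Step 3. We force an output of large norm.*

Suppose that (a) fails and that an algorithm as in (c) exists. We build a problem in stages. At the start of stage $k$ we have fixed the entries $\vartheta_j$ and the half-space projections $U_j,T_j$ for $j\le J_k$. We also have a point $p_k\in H_1$ and an open ball $W_k$ centered in $P$ such that, for all $\vartheta\in W_k$ and $j\le J_k$,
$$d(\vartheta_j,\vartheta)<2^{-j},\qquad p_k\in\operatorname{int}\operatorname{Fix}(U_j),\qquad A_\vartheta p_k\in\operatorname{int}\operatorname{Fix}(T_j).\tag{3.8}$$
Initially $J_1=0$, $p_1=0$, and $W_1$ is any ball centered in $P$.

Apply Step 2 to $W_k$. Put $a=A_\theta^*y$ and $h_m=A_{\theta_m}^*y-a$. Then $h_m\rightharpoonup0$ and $\|h_m\|\ge c$, so $H_1$ is infinite dimensional.

Let $\nu_j$ be a normal of the half-space $\operatorname{Fix}(T_j)$, for $j\le J_k$. The sequence $A_{\theta_m}^*\nu_j$ converges weakly to $A_\theta^*\nu_j$ and is therefore bounded. So there is $r\in(0,2^{-k})$ such that (3.8) holds for $\theta$ and all $\theta_m$, with $p_k$ replaced by any point at distance at most $r$ from it.

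Put $\delta=\frac r2\min\{1,c\}$. Choose a unit vector $q$ orthogonal to $p_k$, to $a$, and, for $j\le J_k$, to $A_\theta^*\nu_j$ and the normal of $\operatorname{Fix}(U_j)$. Define the half-spaces
$$\begin{aligned}
C'&=\Big\{x:\langle x-p_k,a\rangle\le\frac\delta2+\frac{\delta}{2(k+1)}\langle x,q\rangle\Big\},\\
Q'&=\{v:\langle v,y\rangle\ge\langle p_k,a\rangle+\delta\}.
\end{aligned}$$
Consider the problem with parameter $\theta$ obtained by setting $\vartheta_j=\theta$, $U_j=P_{C'}$ and $T_j=P_{Q'}$ for all $j>J_k$. The point $p_k+\delta a+(k+1)q$ solves it. Every solution $x$ satisfies $\langle x-p_k,a\rangle\ge\delta$, and hence $\langle x,q\rangle\ge k+1$.

By (c), there are $N_k$ and $J_{k+1}>J_k$ such that, with probability at least $1-2^{-k}$, the output $x_{N_k}$ has norm at least $k$ and is obtained from queries with indices at most $J_{k+1}$. We fix the entries and operators of this problem up to index $J_{k+1}$.

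*Step 4. We restore (3.8) with a point close to $p_k$.*

Let $p'_m=p_k+rh_m/\|h_m\|$. Since $p_m'\rightharpoonup p_k$ and $\langle p_k,q\rangle=0$, the point $p_m'$ is interior to $C'$ for large $m$. Moreover,
$$\langle A_{\theta_m}p_m',y\rangle=\langle p_m',a+h_m\rangle=\langle p_k,a\rangle+r\|h_m\|+o(1).$$
As $rc>\delta$, the point $A_{\theta_m}p_m'$ is interior to $Q'$ for large $m$. The earlier constraints hold strictly by the choice of $r$. Finally, $d(\vartheta_j,\theta_m)<2^{-j}$ for all $j\le J_{k+1}$ when $m$ is large.

Fix such an $m$ and set $p_{k+1}=p'_m$. By weak continuity, there is an open ball $W_{k+1}$ centered at $\theta_m$, with radius at most $2^{-k}$ and $\overline{W_{k+1}}\subset W_k$, on which (3.8) holds for $k+1$.

*Step 5. We pass to the limit.*

By completeness, there is $\theta_\infty\in\bigcap_kW_k$. Also, $p_k$ converges strongly to some $p_\infty$. By (3.8), the sequence $\{\vartheta_j\}$ is a name of $\theta_\infty$, and $p_\infty$ solves (1.2) for $A_{\theta_\infty}$ and the operators we have fixed.

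This problem gives the same answers as the problem of stage $k$ to all queries with indices at most $J_{k+1}$. Hence $\|x_{N_k}\|\ge k$ with probability at least $1-2^{-k}$, for every $k$. The outputs are almost surely unbounded, contradicting (c). □

**Corollary 3.4.** *Let $\mathcal A$ be a norm-bounded set of operators from $H_1$ to $H_2$, closed in the strong operator topology. Suppose that $A\in\mathcal A$ is accessible only through values $Ax$, returned to any requested positive accuracy. Then an algorithm converging strongly to $w=P_\Omega f(w)$ for all consistent nonexpansive data and all contractions $f$ exists if and only if $\mathcal A$ is a countable union of strongly closed sets on each of which $A\mapsto A^*$ is strongly continuous.*

*Proof.* Let $\{b_j\}$ be an orthonormal basis of $H_1$. The metric $d(A,A')=\sum_j2^{-j}\|(A-A')b_j\|$ induces the strong operator topology on $\mathcal A$ and makes it complete and separable. Since $\mathcal A$ is bounded, finitely many approximate values $Ab_j$ suffice to choose any given entry of a name. Conversely, a sufficiently late entry of a name gives $Ax$ to any prescribed accuracy. Apply Theorem 3.3. □

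*Remark 3.5.* Let $H_1=H_2$ be infinite dimensional. We give three examples in which only values of $A$ are available.

1. If $A$ is bounded and normal, then $\|A^*e_i\|=\|Ae_i\|$. Hence
$$\Big\|a_i-\sum_{j\le N}\langle Ae_j,e_i\rangle e_j\Big\|^2=\|Ae_i\|^2-\sum_{j\le N}\langle Ae_j,e_i\rangle^2.$$
So values of $A$ provide rows of certified accuracy, and (1.4) runs without the adjoint.

2. Band matrices of norm at most one and unknown bandwidth can be handled by Step 1 of the proof of Theorem 3.3. Those of bandwidth at most $m$ form a regular set, because each row stays in a fixed finite-dimensional space.

3. The class of all linear isometries fails the condition of Corollary 3.4. Otherwise, by Baire's theorem, some regular set would have an interior point. Nonsurjective isometries are dense, as one sees by composing with a shift of the late basis vectors. So we could take this interior point $V$ to be nonsurjective. For a unit vector $y\perp\operatorname{ran}V$, the isometries $V_m=V+\langle\cdot,e_m\rangle(y-Ve_m)$ converge strongly to $V$. But $V_m^*y=e_m$ does not converge strongly.

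Exact evaluation of $A$ does not remove the obstruction, even if a close approximation of the adjoint is available.

**Proposition 3.6.** *Let $\dim H_1=\infty$, let $A_0:H_1\to H_2$ be a known bounded operator, and let $\varepsilon>0$. Suppose that $A-A_0$ has rank at most one and norm at most $\varepsilon$, and that the queries about $A$ are exact values $Ax$. No deterministic algorithm converges weakly to a point of $\Omega$ for all such $A$ and all half-space projections $U_i,T_j$ with $\Omega\ne\emptyset$.*

*Proof.* Suppose that such an algorithm exists. Fix a unit vector $y\in H_2$, and put $a=A_0^*y$ and $\varepsilon_k=\varepsilon2^{-k-1}$. We choose successively orthonormal vectors $d_0,q_1,d_1,q_2,\ldots$ orthogonal to $a$. At stage $k\ge1$, set
$$h_k=\sum_{j<k}\varepsilon_jd_j,\qquad A_k=A_0+\langle\cdot,h_k\rangle y,$$
$$C_k=\Big\{x:\langle x-h_k,a+h_k\rangle\le\frac{\varepsilon_k^2}{k+1}\langle x,q_k\rangle\Big\},\qquad Q_k=\{v:\langle v,y\rangle\ge\|h_k\|^2+\varepsilon_k^2\}.$$
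Keep the operators fixed at earlier stages, and let all later ones be $P_{C_k}$ and $P_{Q_k}$. With $A=A_k$, this problem has the solution
$$h_k+(\varepsilon_k^2/\varepsilon_{k-1})d_{k-1}+(k+1)q_k,$$
and every solution satisfies $\langle x,q_k\rangle\ge k+1$.

Run the algorithm until it outputs a vector of norm at least $k$. Fix a longer initial segment of the operators, containing all those queried. Choose $d_k$ orthogonal also to every point at which $A$ was evaluated in stages $1,\dots,k$.

Finally, let $h=\sum_j\varepsilon_jd_j$ and $A=A_0+\langle\cdot,h\rangle y$. Then $\|A-A_0\|\le\varepsilon$, and $h\in C_k$, $Ah\in Q_k$ for all $k$. This consistent problem reproduces the answers of every stage, so the outputs are unbounded. □

We close by showing that the selection in Theorem 3.1(a) cannot be retained for any unbounded operator. Recall that for $f=0$ it is the solution of least norm.

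**Proposition 3.7.** *Let $A$ be closed, densely defined, unbounded and completely known. No randomized algorithm almost surely converges weakly to the element of least norm in $\Omega$ for all projections $U_i,T_j$ for which that element exists.*

*Proof.* Choose vectors $q_0,q_1,\ldots$ in spectral subspaces of $(A^*A)^{1/2}$ belonging to disjoint bounded intervals that lie sufficiently far to the right. Both $\{q_j\}$ and $\{Aq_j\}$ are then orthogonal systems, and we can arrange that
$$\|q_0\|=1,\qquad Aq_0\ne0,\qquad \|Aq_j\|=j,\qquad\|q_j\|\le2^{-j-3}\quad(j\ge1).$$
Put $s_j=\frac12-2^{-j-1}$ and $p_j=s_jq_0+q_j$ for $j\ge1$. Define the decreasing sets
$$C_k=\overline{\operatorname{conv}}\{q_0,p_k,p_{k+1},\ldots\},\qquad Q_k=\overline{\operatorname{conv}}\{Aq_0,Ap_k,Ap_{k+1},\ldots\}.$$
For every generator $p\ne p_k$ of $C_k$, we have $\langle p_k,p-p_k\rangle\ge2^{-k-4}-\|q_k\|^2>0$. Thus $p_k$ is the element of least norm in $C_k\cap A^{-1}Q_k$, and $\langle p_k,q_0\rangle<1/2$.

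We claim that $\bigcap_k(C_k\cap A^{-1}Q_k)=\{q_0\}$. Let $\tau_k^2=\sum_{j\ge k}j^{-2}$. For a finite convex combination $v=t_0Aq_0+\sum_{j\ge k}t_jAp_j$, orthogonality and the Cauchy–Schwarz inequality give $1-t_0\le\tau_k\|v\|$. Therefore
$$\langle v,Aq_0\rangle\ge(1-\tau_k\|v\|)\|Aq_0\|^2\qquad(v\in Q_k).$$
Every point of $\bigcap_kC_k$ has the form $tq_0$ with $t\le1$. If its image lies in every $Q_k$, then $t=1$, since $\tau_k\to0$. This proves the claim.

Suppose that an algorithm as described exists. At stage $k$, keep the operators already fixed and let all later ones be $P_{C_k}$ and $P_{Q_k}$. With probability at least $1-2^{-k}$, some fixed output $x_{N_k}$, $N_k\ge k$, satisfies $\langle x_{N_k},q_0\rangle\le3/4$ and depends only on a fixed finite initial segment of the operators. Fix that segment, taking it longer than the previous one.

The resulting problem has $\Omega=\{q_0\}$. By the Borel–Cantelli lemma, almost surely $\langle x_{N_k},q_0\rangle\le3/4$ for all large $k$. This excludes $x_n\rightharpoonup q_0$. □
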